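\documentclass{ifacconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{natbib}

\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\dist}{dist}
\newcommand\RE{\mathbb{R}}
\newcommand\ZE{\mathbb{Z}}
\newcommand\FL{\mathbb{F}}

\begin{document}

\begin{frontmatter}
\title{A cube-root law for the design of non-smooth bifurcations with linear complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How large must a linear complementarity problem be in order to display a prescribed bifurcation diagram along a straight path? We find the asymptotically exact answer for generic diagrams, whose bifurcations are folds at distinct parameter values. Every such diagram with $N$ branches has a realization of order at most $(1+o(1))(N\log_2N)^{1/3}$ that persists under small perturbations, and almost none has a persistent realization that is asymptotically smaller. Attaining the constant requires feedback interconnection. We also determine the trade-off between order and word length, for word lengths growing faster than $\log N$. If all generic diagrams must arise persistently by translating one path through one cone configuration, the optimal order is $(1+o(1))(N\log_2N)^{1/2}$. For diagrams with arbitrary bifurcation points at distinct parameter values, the cube-root law holds within a factor $2^{1/3}$, without persistence.
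\end{abstract}
\end{frontmatter}

\section{Introduction}

In bifurcation design one prescribes how equilibria should appear and disappear as a parameter varies, and then looks for a system that behaves accordingly. For circuits with ideal diodes and mechanisms with unilateral contacts, the equilibria solve a linear complementarity problem (LCP). The order of the problem is the number of diodes or contacts, and is therefore a natural measure of the cost of a design.

A bifurcation theory for LCPs was initiated by \cite{castanos2019} and developed by \cite{miranda2021}. In the first of these papers, diagrams are designed by choosing a path through the complementary cones of a matrix. The corners of the path are generated by interconnection with a further LCP, so the finished design is a single LCP driven along a straight line. The pitchfork is obtained in this way with order three. The cost of a general diagram was left open. Direct conversions of piecewise linear models into LCPs \citep{eaves1981,leenaerts1998} spend a complementarity pair on each corner, which suggests a cost linear in the number $N$ of branches. On the other hand, a path can meet exponentially many cones \citep{murty1978}, so counting cones does not exclude a cost logarithmic in $N$.

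We show that the worst-case cost of a robust realization of a generic diagram is asymptotic to
\[
 (N\log_2N)^{1/3},
\]
with leading constant one, and that almost all generic diagrams have this cost. The reason is that an LCP of order $n$ can hold $n$ bits in nearly every one of its $n^2$ entries, and can retrieve them using essentially no pairs beyond those that hold them. The same method gives sharp laws when the word length of the data is limited and when the matrix is fixed in advance. It also gives the order of growth for singular diagrams, such as those containing pitchforks.

These results are modeled on the synthesis theorems of \cite{shannon1949} and \cite{lupanov1958}, and we borrow the idea of local coding from \cite{lupanov1965}. The closest earlier techniques come from feedforward rectifier networks. Extraction of many bits from one weight appears in \cite{bartlett1998}. \cite{bartlett2019} bound the VC dimension by a constant times the number of weights times the number of units, which already suggests the exponent $1/3$. Related constructions for approximation, interpolation and memorization are given by \cite{yarotsky2018}, \cite{daubechies2022}, \cite{vardi2022} and \cite{li2026}. Our lower bounds use sign counting as in \cite{goldberg1995}.

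Two further ingredients are needed here. First, the sharp constant is out of reach of feedforward interconnection. We use feedback to let each pair play three different roles, with the loops opened by control signals, as in the cyclic Boolean circuits of \cite{rivest1977}. Second, we must control a whole solution set, rather than finitely many values or an approximation error. No additional branch or fold may appear, even after all the data are perturbed.

Section~\ref{sec:prelim} defines diagrams and networks of scalar LCPs. Section~\ref{sec:main} contains the theorems and their proofs. Section~\ref{sec:disc} discusses limitations and open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{LCPs and their bifurcation diagrams}

For $M\in\RE^{n\times n}$ and $q\in\RE^n$, the LCP $(M,q)$ of \emph{order} $n$ asks for $z$ such that
\[
 w=Mz+q,\qquad w\ge0,\quad z\ge0,\quad w^\top z=0 .
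\]
For $\alpha\subseteq\{1,\dots,n\}$, the complementary matrix $C_M(\alpha)$ takes its columns in $\alpha$ from $-M$ and its other columns from $I$. The matrix $M$ is \emph{non-degenerate} if all the $C_M(\alpha)$ are nonsingular \citep{cottle}. Given a direction $d\in\RE^n$, let $\Sigma(M,q,d)$ be the set of pairs $(\lambda,z)$ such that $\lambda\in[0,1]$ and $z$ solves the LCP $(M,q+\lambda d)$.

\begin{defn}
A \emph{diagram} is a finite graph $\Gamma$ without isolated vertices, together with a continuous map $\pi:\Gamma\to[0,1]$ that is strictly monotone on each edge. The edges are called \emph{branches}. Vertices over $0$ or $1$ have degree one. The other vertices, called \emph{bifurcation points}, have distinct values of $\pi$, and none has exactly one branch on each side. A \emph{fold} is a bifurcation point of degree two. The diagram is \emph{generic} if all its bifurcation points are folds.
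\end{defn}

Two diagrams are \emph{equivalent} if a homeomorphism between them intertwines the maps $\pi$, up to an increasing homeomorphism of $[0,1]$. An equivalence class is thus specified by the graph, the ends over $0$ and $1$, and the order of the bifurcation values. Diagrams are always counted up to equivalence.

\begin{defn}
A triple $(M,q,d)$ \emph{realizes} $\Gamma$ if $\Sigma(M,q,d)$, with its projection to $\lambda$, is equivalent to $\Gamma$. The realization is \emph{robust} if all sufficiently close triples also realize $\Gamma$.
\end{defn}

All entries may be perturbed here, including those equal to zero. In particular, adding a small multiple of $I$ makes the matrix of a robust realization non-degenerate.

\begin{exmp}
The hysteresis studied by \cite{castanos2019} has
\[
 M=\begin{bmatrix}1&2\\2&1\end{bmatrix},\quad
 q=\begin{bmatrix}-4\\0\end{bmatrix},\quad
 d=\begin{bmatrix}4\\-4\end{bmatrix}.
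\]
It is a generic diagram with three branches and with folds at $\lambda=1/3$ and $\lambda=2/3$.
\end{exmp}

\subsection{Networks of scalar LCPs}\label{sec:net}

Write $[y]^+=\max(y,0)$, componentwise. A \emph{network} with input $x$ is a system
\begin{equation}\label{eq:net}
 z=[Wz+Ux+z^{0}]^+ ,
\end{equation}
which is the LCP $(I-W,-Ux-z^0)$. Each coordinate is a \emph{unit}, and the expression inside its bracket is its \emph{drive}. A solution $z$ is a \emph{state}. A \emph{signal} is an affine function of $(x,z)$. Signals can be used in drives without adding units.

Let $|W|$ be the entrywise absolute value and $\spr$ the spectral radius. If $\spr|W|<1$, the right-hand side $\Phi(z)$ of \eqref{eq:net} is a contraction in a weighted maximum norm \citep[see][]{elghaoui2021}. The state $z$ is then unique, and for every vector $\hat z$,
\begin{equation}\label{eq:res}
 |z-\hat z|\le(I-|W|)^{-1}\,|\hat z-\Phi(\hat z)| .
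\end{equation}
Indeed, $|z-\hat z|\le|W||z-\hat z|+|\hat z-\Phi(\hat z)|$. We need a wider class of networks.

\begin{defn}
A network is \emph{regular} if
\begin{enumerate}[(R1)]
\item every input has exactly one state;
\item at that state, the units with nonnegative drive index a principal submatrix of $|W|$ with spectral radius less than one;
\item $z=[Wz]^+$ implies $z=0$.
\end{enumerate}
\end{defn}

Acyclic networks are regular. So are series connections of regular networks, since their matrices are block triangular. The following acyclic blocks will be used repeatedly.

\emph{Minimum and saturation.} We have $\min(a,a')=a-[a-a']^+$. The signal $\clip(y)=[y]^+-[y-1]^+$ always lies in $[0,1]$.

\emph{Boolean circuits.} The operations $a\wedge a'=[a+a'-1]^+$ and $\neg a=1-a$ preserve $[0,1]$ and simulate a Boolean circuit with $O(1)$ units per gate. If one argument is Boolean and the other lies in $[0,1]$, then $a\wedge a'=aa'$. Hence a Boolean control can select among signals in $[0,1]$, whatever the values of the discarded ones.

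\emph{Triangle waves.} Let $T(y)=2y-4[y-\frac12]^+$. The iterate $T^k$ costs $k$ units. On $[0,1]$ it has $2^k$ linear pieces, each mapping onto $[0,1]$, and $T^k(y)=2^ky$ for $y\le0$. At a corner exactly one unit has zero drive, and elsewhere none has. Rescaling gives the distance to an arithmetic progression on a bounded interval.

\emph{Division.} Let $Q$ be a positive integer and $0\le y<2^kQ$. For $h=k-1,\dots,0$, form the digit $\clip(\frac12+2(y-2^hQ))$ and subtract $2^hQ$ times this digit from $y$. This uses $2k$ units and gives the binary digits of $\lfloor y/Q\rfloor$ whenever $\dist(y,Q\ZE)\ge\frac14$.

\section{Main results}\label{sec:main}

\subsection{The cost of a bifurcation diagram}

Throughout, we put
\[
 H=N\log_2N .
\]
Asymptotic statements refer to $N\to\infty$ and are uniform in the diagram. \emph{Almost all} means all but a fraction tending to zero.

\begin{thm}\label{thm:main}
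Every generic diagram with $N$ branches has a robust realization of order at most $(1+o(1))H^{1/3}$. For almost all of them, every realization that is robust, or has a non-degenerate matrix, has order at least $(1-o(1))H^{1/3}$.
\end{thm}

To account for precision, let $\FL_b$ consist of the floating-point numbers $a2^e$ with integers $|a|\le2^b$ and $|e|\le N^2$. Set $\FL_\infty=\RE$.

\begin{thm}\label{thm:bits}
Suppose that $b/\log N\to\infty$, and let
\[
 n_b=\max\big\{H^{1/3},(H/b)^{1/2}\big\}.
\]
Every generic diagram with $N$ branches has a robust realization with data in $\FL_b$ and order at most $(1+o(1))n_b$. For almost all of them, every such realization has order at least $(1-o(1))n_b$.
\end{thm}

\cite{castanos2019} unfold the pitchfork by translating a path while keeping the matrix fixed. The next theorem measures how far that method can go.

\begin{thm}\label{thm:fixed}
Let $n$ be the least order of a pair $(M,d)$ such that every generic diagram with $N$ branches is robustly realized by $(M,q,d)$ for some $q$. Then $n=(1+o(1))H^{1/2}$.
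\end{thm}

Finally, we drop genericity, robustness and non-degeneracy.

\begin{thm}\label{thm:sing}
Every diagram with $N$ branches has a realization of order at most $(1+o(1))(2H)^{1/3}$. For almost all of them, every realization has order at least $(1-o(1))(H/2)^{1/3}$.
\end{thm}

\subsection{Counting realizable diagrams}

We use the bound of \cite{warren1968} in the following weakened form \citep[see][]{goldberg1995}: $s$ polynomials of degree at most $\Delta\ge1$ in $e$ real variables attain at most $(22\Delta s)^e$ sign vectors in $\{-,0,+\}^s$.

\begin{lem}\label{lem:count}
Let triples of order $n\le N$ range over an affine space of dimension $e$. Those with non-degenerate matrix realize at most $2^{e(n+O(\log N))}$ diagrams with $N$ branches. All of them together realize at most $2^{e(2n+O(\log N))}$.
\end{lem}

\begin{pf}
Identify $\Sigma$ with the union of those faces of
\[
 \{(w,z,\lambda,\lambda')\ge0 \mid w-Mz-\lambda d=q,\ \lambda+\lambda'=1\}
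\]
whose supports contain no pair $w_i,z_i$. If the triple realizes a diagram, these faces are vertices and bounded segments. Its \emph{skeleton} consists of their supports, the direction of increasing $\lambda$ on each segment, and a formula for $\lambda$ at each vertex as a quotient of polynomials of degree at most $n+1$ in the data. We first bound the number of skeletons needed.

Suppose that $M$ is non-degenerate. Every solution is given, for some $\alpha$, by a nonnegative value of
\[
 C_M(\alpha)^{-1}(q+\lambda d)=\frac{A^\alpha+\lambda B^\alpha}{\det C_M(\alpha)},
\]
where $A^\alpha$ and $B^\alpha$ are polynomial vectors of degree at most $n$. Consider the signs of
\[
 \det C_M(\alpha),\quad A^\alpha_i,\quad B^\alpha_i,\quad A^\alpha_i+B^\alpha_i,\quad A^\alpha_iB^\alpha_j-A^\alpha_jB^\alpha_i .
\]
For each $\alpha$, they determine the sequence of sign vectors taken by the displayed quotient as $\lambda$ runs through $[0,1]$. They therefore determine a skeleton. There are $O(n^22^n)$ of these polynomials, of degree at most $2n$.

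For arbitrary $M$, use instead the maximal minors of the augmented matrix of the polyhedron. There are at most $2^{2n+3}$, of degree at most $n+1$. By Cramer's rule their signs determine the supports of the vertices and formulas for $\lambda$ there. Two vertices span a segment of $\Sigma$ exactly when the union of their supports contains no pair $w_i,z_i$. The direction of that segment is a minimal linear dependence among columns, whose signs are determined by the same minors.

A skeleton determines the graph and identifies its at most $2N$ bifurcation points. Their order is determined by the signs of $O(N^2)$ further polynomials of degree at most $2n+2$. Apply Warren's bound once to the first family and then, for each skeleton, to the second. \qed
\end{pf}

\begin{prop}\label{prop:lower}
The lower bounds in Theorems~\ref{thm:main}--\ref{thm:sing} hold.
\end{prop}

\begin{pf}
Consider a single arc that starts over $0$ and has $N-1$ folds, with all maxima above all minima. The maxima and the minima can be ordered independently, and each diagram arises at most twice. Hence there are at least
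\[
 \tfrac12\big(\lfloor(N-1)/2\rfloor!\big)^2=2^{H-O(N)}
\]
generic diagrams with $N$ branches.

Fix $\varepsilon\in(0,1)$. By Lemma~\ref{lem:count} with $e=n^2+2n$, non-degenerate triples of order at most $(1-\varepsilon)H^{1/3}$ realize at most $2^{(1-\varepsilon+o(1))H}$ diagrams. The same holds for arbitrary triples of order at most $(1-\varepsilon)(H/2)^{1/3}$. This gives the bounds in Theorems~\ref{thm:main} and~\ref{thm:sing}.

For Theorem~\ref{thm:bits}, note in addition that at most $2^{(n^2+2n)(b+O(\log N))}$ triples of order $n$ have data in $\FL_b$. For Theorem~\ref{thm:fixed}, only finitely many robust realizations are involved, so we may perturb $M$ to be non-degenerate. Then apply the lemma with $e=n$. \qed
\end{pf}

\begin{cor}\label{cor:dense}
Fix $0<\theta\le1$. For almost all generic diagrams with $N$ branches, a robust realization in which at most a fraction $\theta$ of the off-diagonal entries of $M$ are nonzero has order at least $(1-o(1))(H/\theta)^{1/3}$.
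\end{cor}

\begin{pf}
Add a small multiple of $I$ to $M$. Apply Lemma~\ref{lem:count}, with $e\le\theta n^2+3n$, to each of the at most $2^{n^2}$ zero patterns. \qed
\end{pf}

A cascade of scalar LCPs has a triangular matrix, so it loses at least a factor $2^{1/3}$. For almost all diagrams, an optimal design must couple almost every two pairs in both directions.

\subsection{Storing a table via LCP interconnection}

A network \emph{stores} a table of binary words if it has output signals that always lie in $[0,1]$, and that equal the $j$-th word when the input is the binary code of $j$.

\begin{prop}\label{prop:mem}
Let $N^{1/4}\le n\le N^{3/5}$, and let the words have a common length $\omega=O(\log N)$.
\begin{enumerate}[(i)]
\item If $b=\infty$ or $b/\log N\to\infty$, any table of $(1-o(1))n^2\min(n,b)$ bits is stored by a regular network with $(1+o(1))n$ units and coefficients in $\FL_b$.
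\item Any table of $(1-o(1))n^2$ bits is stored by a regular network with $(1+o(1))n$ units in which only the vector $z^0$ depends on the contents of the table.
\end{enumerate}
\end{prop}

\begin{pf}
We prove (i) and then indicate the change for (ii).

\emph{Layout.} Choose a multiple $m$ of $\omega$ with $m\sim\sqrt n$, and put
\[
 k=\lfloor n/m\rfloor,\quad B=\min\{b-1,(k-2)m\},\quad \eta=2^{-N}.
\]
The \emph{core} consists of units $z_{c,i}$, arranged in groups $c=1,\dots,k$ with indices $i=1,\dots,m$. To each ordered pair $(R,S)$ of core units in different groups, assign $\lfloor B/\omega\rfloor$ words, padded to a string of $B$ bits. This accommodates $(1-o(1))n^2\min(n,b)$ bits.

The $2^B$ linear pieces of $T^B$ correspond bijectively to the strings
\[
 \big(\mathbf 1\{T^j(y)>\tfrac12\}\big)_{j=0}^{B-1}.
\]
Let $D_{RS}\in(0,1)$ be the midpoint of the piece corresponding to the string of $(R,S)$. It is an odd multiple of $2^{-B-1}$, so
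\begin{equation}\label{eq:margin}
 |T^j(D_{RS})-\tfrac12|\ge2^{-B-1},\qquad 0\le j<B .
\end{equation}
Set $D_{RS}=0$ within a group.

An address specifies a \emph{reader} $R$, a \emph{selector} $S$, the number $t\ge0$ of the $m$-bit segment containing the word, and a position in that segment. The selector will expose one column of $D$, the reader will pick an entry of it, and $t$ other groups will each apply $T^m$ to that entry.

\emph{Controls.} From the inputs $a_h$ form
\[
 \bar a_h=\clip(3a_h-1),\qquad \delta=\sum_h[\min(a_h,1-a_h)]^+ .
\]
For Boolean inputs, $\bar a=a$ and $\delta=0$. If $\bar a$ is not Boolean, then $\delta>\frac13$. From $\bar a$, Boolean circuits compute the following controls, treating an out-of-range address as the first one.
\begin{itemize}
\item $\rho_c$ and $\sigma_c$ indicate the groups of $R$ and $S$.
\item $\chi_c$ indicates the first $t$ of the remaining groups.
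\item $\nu_{c,h,v}$, for $v\in\{0,1\}$, indicates that group $c$ contains $R$ or $S$ and that the $h$-th binary digit of the index of that unit differs from $v$.
\end{itemize}
Each control is held by a unit of its own. Let $\nu_{c,i}=\sum_h\nu_{c,h,i_h}$, where the $i_h$ are the digits of $i$. This signal is at least one for the units in the groups of $R$ and $S$, other than $R$ and $S$ themselves. It vanishes for all other core units. There are $O(k\log m)$ controls. Each needs $(\log N)^{O(1)}$ gates, since it is computed by integer divisions and comparisons.

\emph{The loop.} Introduce the signals
\begin{align*}
 y_{c,0}&=u_c, & y_{c,i}&=2y_{c,i-1}-4z_{c,i},\\
 s_0&=\textstyle\sum_c r_c, & s_c&=s_{c-1}-u_c+o_c,
\end{align*}
and the units
\begin{align}
 u_c&=[\clip(s_{c-1})-2(1-\chi_c)]^+,\qquad o_c=[y_{c,m}]^+,\notag\\
 r_c&=\big[\clip\big(\eta^{-1}\textstyle\sum_iz_{c,i}\big)-2(1-\rho_c)-6\delta\big]^+,\notag\\
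 z_{c,i}&=\big[y_{c,i-1}-\tfrac12\chi_c+\eta^{-1}(\sigma_c-2\nu_{c,i})\notag\\
 &\qquad\qquad\qquad+\eta^2\textstyle\sum_JD_{(c,i)J}\,z_J\big]^+ .\label{eq:core}
\end{align}
We call the last sum, with its factor $\eta^2$, the \emph{data term}.

\emph{Regularity.} The controls are computed upstream of the loop and can be regarded as constants in $[0,1]$.

Suppose first that $\bar a$ is Boolean, and let $c^*$ be the group of $R$. In every state, $u_{c^*}$ and all $r_c$ with $c\ne c^*$ have drive at most $-1$. Delete these units. The saturations feeding them now influence nothing, and may be set aside. Without the data terms, the remaining network is acyclic: first comes group $c^*$, then $r_{c^*}$, and then the other groups in order.

Divide the variables $z_{c^*,i}$ by $\eta$. The remaining matrix becomes $W_0+W_1$, where $W_0$ is acyclic with entries of modulus at most $2^{m+1}$, and the data matrix $W_1$ has entries in $[0,\eta]$. Since $nm=O(N^{9/10})$, summing the powers of the nilpotent matrix $|W_0|$ gives
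\[
 \|(I-|W_0|)^{-1}\|_\infty\le2^{O(nm)}=2^{o(N)} .
\]
As $\eta=2^{-N}$, it follows that for large $N$,
\begin{equation}\label{eq:gain}
 \spr|W_0+W_1|<1,\quad \|(I-|W_0+W_1|)^{-1}\|_\infty\le2^{o(N)} .
\end{equation}
The reduced network thus has a unique state. It extends to a state of the full network, because the deleted units have negative drives there. This proves (R1) and (R2) in the present case.

If $\bar a$ is not Boolean, every $r_c$ has negative drive. Deleting all of them leaves an acyclic network plus data terms, and the same argument applies without rescaling.

In the homogeneous equation of (R3), the controls vanish, and each saturation becomes $[y]^+-[y]^+=0$. Thus all the $r_c$ vanish. The contraction just described forces the other units to vanish too.

\emph{Reading.} Let the input be a valid Boolean address. Let $\hat z$ be the state obtained when the data term is replaced by $\eta D_{RS}$ in the equation of $R$, and by zero elsewhere. Direct substitution gives
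\[
 \hat z_S=\eta^{-1},\qquad \hat z_R=\eta D_{RS},\qquad \hat s_0=D_{RS},
\]
while all other core units in groups with $\chi_c=0$ vanish. Such a group has $\hat u_c=0$ and $\hat y_{c,m}\le0$, so $\hat s_c=\hat s_{c-1}$. A group with $\chi_c=1$ has core variables in $[0,\frac12]$ and gives $\hat s_c=T^m(\hat s_{c-1})$. Therefore $\hat s_k=T^{tm}(D_{RS})$.

Now substitute $\hat z$ into the true equations \eqref{eq:core}. Every data term is at most $2\eta$, and that of $R$ differs from $\eta D_{RS}$ by at most $n\eta^2$. The other core units of group $c^*$ keep negative drives. All residuals in the rescaled variables are therefore at most $n\eta$. By \eqref{eq:res} and \eqref{eq:gain},
\[
 |s_k-T^{tm}(D_{RS})|\le2^{-N+o(N)} .
\]
Append $m$ units $z'_j=[T^j(s_k)-\frac12]^+$, $0\le j<m$. The map $T$ is $2$-Lipschitz and $B+m=o(N)$. Hence \eqref{eq:margin} shows that $\clip(2^{B+2}z'_j)$ is exactly bit $tm+j$ of the string, whenever $tm+j<B$. A Boolean selector extracts the required word.

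Outside the core we have used $\sqrt n\,(\log N)^{O(1)}=o(n)$ units. The coefficients are small integers, signed powers of two, and the numbers $\eta^2D_{RS}$. All lie in $\FL_b$.

\emph{Part (ii).} Take $B=(k-2)m$ and attach one number $D_R$ to each core unit $R$. Omit the selector, and replace the data term of $R$ by the constant $\eta D_R$. The argument above applies with $W_1=0$. The residuals vanish in the group of the reader and are at most $\eta$ elsewhere. \qed
\end{pf}

\subsection{Realization of generic diagrams}

The diagram will be the zero set of a signal $F(x,\lambda)$. Several units may switch at the same point of this set, and a perturbation could then create small additional folds. We first give conditions that exclude this.

At a given input of a regular network, call a set $\alpha$ of units \emph{admissible} if it contains all units with positive drive and none with negative drive. Equate the units in $\alpha$ to their drives and the others to zero. By (R2), this linear system has a unique solution, affine in the input. Each signal $F$ thereby becomes an affine function $F^\alpha$ of the input.

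\begin{lem}\label{lem:robust}
Let $F$ be a signal of a regular network with inputs $(x,\lambda)$. Form $(M,q,d)$ by adding the complementarity pair
\[
 z_0=x-x_0,\qquad w_0=\pm F ,
\]
with a fixed sign. Suppose that $w_0<0$ when $x=x_0$ and $\lambda\in[0,1]$, that the LCP $(M,0)$ has only the zero solution, and that
\[
 Z=\{(x,\lambda)\mid x>x_0,\ \lambda\in[0,1],\ F(x,\lambda)=0\}
\]
is a generic diagram. Assume the following, with $\alpha$ ranging over the admissible sets at the point in question.
\begin{enumerate}[(a)]
\item At each point of $Z$ other than a fold, the derivatives $\partial_xF^\alpha$ have a common nonzero sign.
\item At each fold, the gradients $\nabla F^\alpha$ lie in an open half-plane. There is a unit whose drive $\varphi$ vanishes there, such that the numbers $\det(\nabla F^\alpha,\nabla\varphi^\alpha)$ have a common nonzero sign. Moreover, $\partial_xF^\alpha$ has one nonzero sign when $\alpha$ contains this unit and the opposite sign otherwise.
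\end{enumerate}
Then $(M,q,d)$ is a robust realization of $Z$.
\end{lem}

\begin{pf}
Every solution has $z_0>0$ and hence $F=0$. The state is unique and continuous in the input, so $\Sigma$ is equivalent to $Z$.

The solutions of nearby triples are uniformly bounded. Otherwise, normalizing an unbounded sequence would give a nonzero solution of the LCP $(M,0)$. By compactness they lie in any prescribed neighborhood of $\Sigma$, provided the perturbation is small enough.

Near a point of $\Sigma$, the perturbed LCP consists of a perturbed network and an equation $\tilde F=0$. Units with negative drive remain zero. By (R2), the others are uniquely determined, continuous, piecewise affine functions of $(x,\lambda)$. Each piece corresponds to a set $\alpha$ admissible at the original point, and its gradients are close to the unperturbed ones for that $\alpha$. The strict inequalities in (a) and (b) therefore persist.

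In case (a), $\tilde F$ is strictly monotone in $x$, so its zero set is locally a graph over $\lambda$. In case (b), $\tilde F$ is strictly monotone in a fixed direction. Its zero set is thus locally a polygonal arc, consistently oriented by $(-\partial_\lambda\tilde F,\partial_x\tilde F)$. By the determinant condition, $\tilde\varphi$ is strictly monotone along this arc. It has opposite signs at the two ends, as $\varphi$ has on the original arc. Hence $\lambda$ reverses direction exactly once.

Cover $Z$ by finitely many such neighborhoods. The perturbed set has the same components, with the same sequences of folds, and each fold is close to the original one. The fold values are distinct, so their order is unchanged. \qed
\end{pf}

\begin{prop}\label{prop:upper}
The upper bounds in Theorems~\ref{thm:main}--\ref{thm:fixed} hold.
\end{prop}

\begin{pf}
Let $\Gamma$ be generic with $N$ branches. We use the parameter $\mu=(N+1)\lambda$ and give the folds the \emph{levels} $1,2,\dots$ in increasing order. All these levels are at most $N$.

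\emph{Step 1: coding the diagram.} The components of $\Gamma$ are circles and arcs. A component has an odd number of branches exactly when it joins the two ends of the parameter interval. If $N$ is odd, add one such arc without folds. The arcs of this kind can now be paired. Close each pair by turning points at levels $-1$ and $N+2$. Close every other arc by one turning point, at level $-1$ or $N+2$.

We obtain a union of circles with $N'=2\lceil N/2\rceil$ turning points in all. Each circle has a unique lowest point, whose level we call its \emph{floor}. List the levels around each circle, starting from the floor, and concatenate the lists. If $N$ is odd, begin with the added branch.

Replace each floor in the list by $-3$, and append a final $-3$. Call these entries \emph{separators}. The result is a sequence $h_0,\dots,h_{N'}$ with valleys at even indices and peaks at odd indices. The $j$-th \emph{record} consists of a separator flag together with either $h_j$ or the floor that it replaced (zero for $j=N'$). It has $\log_2N+O(1)$ bits.

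Put $X=4N'$ and place $h_j$ at $x=4j$. For an integer $i\in[0,X]$, let $V_i$ consist of the binary codes, with offset $3$, of three numbers:
\begin{itemize}
\item the level of the nearest valley;
\item the level of the nearest peak;
\item the floor recorded at the last separator strictly to the left of $i$, or at $0$ if $i=0$.
\end{itemize}
Ties are broken to the left. Let $V(x)$ be the piecewise linear interpolant of the vectors $V_i$, extended constantly for $x>X$.

\emph{Step 2: computing $V$.} A table gives uncontrolled outputs while its address changes. Two tables of full size would cover for each other, but would spoil the constant. We therefore use one large table and one small one.

Fix an integer $K\ge10$ and put $Q=4K$. Word $s$ of the large table contains the records $Ks,\dots,K(s+1)$ and the floor in force at the beginning of this block. Word $s$ of the small table contains $V_{Qs-1},V_{Qs},V_{Qs+1}$. Out-of-range entries are filled with zeros. The tables have
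\begin{equation}\label{eq:sizes}
 (1+2/K+o(1))H\quad\text{and}\quad(9/K+o(1))H
\end{equation}
bits, respectively.

In this step replace $x$ by $\min(x,X)$. Using the division block, address the large table by $\lfloor x/Q\rfloor$ and the small one by $\lfloor(x+Q/2)/Q\rfloor$. Let $i\in[0,X]$ be an integer with $|x-i|\le1$. If $\dist(i,Q\ZE)\ge2$, the first address is exact, and $V_i$ can be read from the large word by scanning its records. Otherwise the second address is exact, and $V_i$ is part of the small word.

We now interpolate with interlaced grids, as in \cite{yarotsky2018}. For each residue $r$ modulo $4$, a triangle wave gives
\[
 \phi_r(x)=[1-\dist(x,r+4\ZE)]^+ .
\]
Where $\phi_r>0$, division gives the exact code of the nearest integer $i\equiv r \pmod 4$. A Boolean circuit of size $(\log N)^{O(1)}$ selects the appropriate word and outputs $V_i$. Call its output $V^{(r)}$. It lies in $[0,1]$ componentwise for every $x$, and hence
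\[
 V(x)=\sum_{r=0}^3V^{(r)}\wedge\phi_r(x)\qquad\text{for all }x\ge0 .
\]

\emph{Step 3: drawing the curves.} Pass each digit $y$ of $V$ through $\clip(3y-1)$ and recombine the digits into three signals $v,p,f$, for valley, peak and floor. They take values in $[-3,2N+9]$. Call a signal \emph{locked} at a point if its gradient is zero for every admissible set. A saturated digit is locked whenever $y\notin[\frac13,\frac23]$, regardless of what happens upstream.

Let $\kappa=\lceil\log_2N'\rceil$, $\vartheta=2^{-\kappa-4}$, and
\[
 \tau(x)=T^\kappa\big((X-x)/2^{\kappa+2}\big).
\]
On $[0,X]$, the wave $\tau$ has slopes $\pm\frac14$ and equals $0$ at valleys and $1$ at peaks. For $x>X$ it equals $(X-x)/4$. By the definition of $V$, the signal $v$ is locked where $\tau\le\frac34$, and $p$ is locked where $\tau\ge\frac14$. The signal $f$ is locked except within distance one of a separator. Put $\xi=16N(\tau-\frac12)$ and
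\begin{align*}
 g&=v+[\xi-v]^+-[\xi-p]^++\tfrac14\tau,\\
 \ell&=f+\vartheta x,\\
 F&=\min(g-\mu,\mu-\ell)=g-\mu-[g+\ell-2\mu]^+ .
\end{align*}

Where $\tau\le\frac14$, both drives in $g$ are negative, so $g=v+\tau/4$. Where $\tau\ge\frac34$, both are positive, so $g=p+\tau/4$. In between, $v$ and $p$ are locked and $v<p$, so an admissible set containing the second unit also contains the first. In all cases,
\begin{equation}\label{eq:slope}
 \partial_xg^\alpha=\beta\,\partial_x\tau^\alpha\quad\text{with }\beta\in\{\tfrac14,16N+\tfrac14\}.
\end{equation}
Thus $g$ is a zigzag with valleys $h_j$, peaks $h_j+\frac14$, and slopes of modulus at least $\frac1{16}$.

Within distance one of a separator, and for $x\ge X$, we have $g<-2$. No zero of $F$ with $\mu\ge-1$ lies there. Elsewhere between two consecutive separators, $f$ is the floor of the corresponding circle and $f\le\ell\le f+\frac14$. For large $N$ we have $\vartheta<\frac1{32}$. The graph of $g$ therefore crosses that of $\ell$ once on its first ascent and once on its last descent, and lies above it in between.

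The zero set of $F$ on this stretch is the boundary of the region $\ell\le\mu\le g$. Its turning points are those of $g$ between the crossings, together with the left crossing, which represents the floor. Levels have moved by at most $\frac14$. Restricting to $0\le\mu\le N+1$ gives $\Gamma$, together with the added branch if $N$ is odd.

\emph{Step 4: closing the loop.} If $N$ is even, take $x_0=0$ and $w_0=F$. If $N$ is odd, take $x_0=4$ and $w_0=-F$, which discards the added branch. In both cases $w_0<0$ at $x_0$ throughout the parameter interval, and $Z$ is equivalent to $\Gamma$.

We check the other hypotheses of Lemma~\ref{lem:robust}. In the LCP $(M,0)$ all saturations vanish. This gives $v=p=0$, $\tau=-z_0/4$ and $F\le-z_0/16$. Complementarity forces $z_0=0$, and then (R3) gives $z=0$.

In the coordinates $(x,\mu)$, the gradient $\nabla F^\alpha$ is $(\partial_xg^\alpha,-1)$ if $\alpha$ omits the last unit, and $(-\vartheta,1)$ otherwise. Both possibilities occur at a point of $Z$ only at the crossings. Condition (a) follows from \eqref{eq:slope}; at a right crossing both $x$-derivatives are negative.

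At a fold of $g$, exactly one unit of $\tau$ has zero drive. That drive has gradient $(\gamma,0)$, with $\gamma\ne0$ independent of $\alpha$. Membership of the unit in $\alpha$ determines the sign of $\partial_x\tau^\alpha$. Since $\partial_\mu F^\alpha=-1$, condition (b) holds.

At a left crossing, take $\varphi=g+\ell-2\mu$. Every $\nabla F^\alpha$ has positive inner product with $(1,\frac1{32})$, and in both cases
\[
 \det(\nabla F^\alpha,\nabla\varphi^\alpha)=\vartheta-\partial_xg^\alpha<0 .
\]
The two possible signs of $\partial_xF^\alpha$ are opposite, so (b) holds again. The realization is robust.

\emph{Step 5: the count.} Outside the two tables there are $(\log N)^{O(1)}$ units. Their coefficients are dyadic numbers with $O(\log N)$ digits.

The number $n_b$, with $n_\infty=H^{1/3}$, solves $n^2\min(n,b)=H$. By \eqref{eq:sizes}, Proposition~\ref{prop:mem}(i) stores the two tables with $n=(1+2/K)n_b$ and $n=(10/K)^{1/3}n_b$, respectively. The total order is at most
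\[
 \big(1+2/K+(10/K)^{1/3}+o(1)\big)\,n_b .
\]
Since $K$ is arbitrary, this proves Theorems~\ref{thm:main} and~\ref{thm:bits}.

For Theorem~\ref{thm:fixed}, use Proposition~\ref{prop:mem}(ii) with $H^{1/2}$ in place of $n_b$. For given $N$ and $K$, the diagram enters only through the contents of the tables. These now affect only $q$. \qed
\end{pf}

\subsection{Realization of singular diagrams}

When several branches meet, the states that describe them must merge. We achieve this by letting the entire state of the table shrink to zero at each bifurcation point.

\begin{prop}
The upper bound in Theorem~\ref{thm:sing} holds.
\end{prop}

\begin{pf}
Give the bifurcation points the levels $1,\dots,L$, where $L\le2N$. Give the ends over $0$ and $1$ the levels $0$ and $L+1$, and put $\mu=\frac12+L\lambda$. Let branch $e\in\{0,\dots,N-1\}$ join levels $s_e<t_e$. The table of pairs $(s_e,t_e)$ has $(2+o(1))H$ bits. Proposition~\ref{prop:mem} stores it with $(1+o(1))(2H)^{1/3}$ units.

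Multiply all constant terms of this network, including those of its outputs, by a new input $r$. Impose on $r$ and the address inputs $a_h$ the conditions
\begin{equation}\label{eq:addr}
\begin{gathered}
 0\le r\le\tfrac14,\qquad \min(a_h,r-a_h)=0,\\
 \textstyle\sum_h2^ha_h\le(N-1)r .
\end{gathered}
\end{equation}
For $r>0$, the vector $a/r$ is the code of a branch $e$. The unique state is $r$ times the original one, and yields signals $P_-=rs_e$ and $P_+=rt_e$. For $r=0$ we have $a=0$, and the state is zero by (R3).

When $\dist(\mu,\ZE)\le\frac14$, division gives the digits $i_h$ of the integer $i$ nearest to $\mu$. The product $ri=\sum_h2^h\min(i_h,r)$ is then a signal. In addition to \eqref{eq:addr}, require one of the following:
\begin{itemize}
\item $r=\frac14$ and $4P_-+\frac14\le\mu\le4P_+-\frac14$;
\item $\dist(\mu,\ZE)\le\frac14$, $\mu=i+r$ and $ri=P_-$;
\item $\dist(\mu,\ZE)\le\frac14$, $\mu=i-r$ and $ri=P_+$.
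\end{itemize}
These conditions describe the union of the arcs
\[
 r=\min\{\tfrac14,\mu-s_e,t_e-\mu\}\ge0,\qquad a=r\cdot\mathrm{code}(e).
\]
Two arcs meet only where $r=0$, at a common end level. Over $\frac12\le\mu\le L+\frac12$ their union is the given diagram.

Measure violations of equations by absolute values and violations of inequalities by positive parts. Combine conjunctions by sums and disjunctions by minima. With $O(\log N)$ further units this gives a signal $G\ge0$ that vanishes exactly under the conditions above.

Finally, make $r$ and the $a_h$ complementarity variables whose partners $w$ are identically zero. Add one pair with $w_*=-G-z_*$, which forces $G=z_*=0$. The resulting LCP realizes the diagram. \qed
\end{pf}

\section{Discussion and future directions}\label{sec:disc}

We have determined the asymptotic cost of robustly realizing a generic bifurcation diagram by an LCP. With word length $b$ growing faster than $\log N$, the optimal order is governed by the single relation
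\[
 n^2\min(n,b)\sim N\log_2N .
\]
Additional precision reduces the order until $b$ reaches $n$, and brings no asymptotic gain beyond that point. Corollary~\ref{cor:dense} shows that dense feedback is needed at the optimum.

The results describe limits of design rather than a practical circuit. The lower-order terms are substantial, and the coefficients span an exponentially large range. Robustness is qualitative: we have not estimated the admissible perturbations. It would be useful to find the corresponding law for a prescribed tolerance and a bounded range of coefficients.

Three other questions remain open: the exact constant for singular diagrams, an explicit family of diagrams that needs order comparable to $(N\log N)^{1/3}$, and the cost of diagrams with several parameters.

\end{document}
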